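# A SHORT PROOF OF THE QUANTITATIVE CONVERGENCE THEOREMS FOR A TSENG-TYPE PRIMAL-DUAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohlenbach and Pischke obtained an explicit rate of convergence for the primal-dual splitting method of Combettes and Pesquet, for solvable problems with summable errors whose primal and dual operator sums are all uniformly monotone. We give a short, self-contained proof of their theorem, with a rate that is at least as good. It consists of counting how often a single nonincreasing quantity can drop by a given amount. The same count yields their rates of metastability, both for one uniformly monotone component and for the whole iteration in finite dimension.

**Keywords:** Forward-backward-forward splitting, primal-dual methods, uniform monotonicity, rates of convergence, rates of metastability

**MSC2010 Classification:** 47J25, 47H05, 49M27.

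## 1. Introduction

This paper gives a simpler proof of the quantitative results of Kohlenbach and Pischke [9] on the primal-dual method of Combettes and Pesquet [4]. That method solves a composite monotone inclusion together with its dual by running, in a product space, the inexact version [3] of Tseng's splitting algorithm [17]. We assume throughout that a solution exists, that the errors are summable, and that the step sizes stay in a compact subinterval of the usual admissible range.

The main theorem of [9] (Theorem 4.8 there) concerns the case where the operator sums belonging to the primal variable and to each dual variable are all uniformly monotone. It gives a rate of convergence for all components in terms of moduli of uniform monotonicity, a Cauchy modulus for the errors and a few bounds on the data. We prove it under the same hypotheses (cf. Theorem 4.4), and we recover the exact rate stated in [9] (cf. Corollary 4.5). Our rate involves the first power of the reciprocal modulus in place of its square, and it needs no bounds on the operator values at the starting point.

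The other results of [9] on this method are rates of metastability in the sense of Tao [15]. These are bounds, in terms of $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, on an index $n$ such that the iterates are $\varepsilon$-stable from $n$ to $n+g(n)$. We obtain them as well: for a single component whose operator sum is uniformly monotone (cf. Theorem 4.3), and for all components in finite dimension without uniform monotonicity (cf. Theorem 4.2).

The proof in [9], which builds on work of Treusch and Kohlenbach [16] on the error-free case, first locates iterates with small residual. It converts uniform monotonicity into a modulus of regularity for an auxiliary function and then invokes a general theorem on quasi-Fejér monotone sequences [8, 12]. Boundedness and convergence of the resolvent iterates are handled by separate arguments.

We bypass these steps. The basic inequality for Tseng's step contains a nonnegative inner product which is discarded in [9], and this is exactly the term that uniform monotonicity bounds from below. We keep it, and we add the tail of the error series to the distance from the solution. The square of the resulting quantity never increases, and it drops by a fixed amount whenever the iterate is far from the solution. Counting these drops proves the theorem. In finite dimension, one further observation replaces the perturbation analysis of [9]: an approximate zero is an exact zero of a shifted operator, and the shift can be charged to the error terms.

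The individual tools are known, and our contribution is the shorter route through them. The one-step inequality goes back to Tseng [17] and underlies the hybrid proximal extragradient method of Solodov and Svaiter [14]. Boţ and Hendrich [2] retain the corresponding term to estimate primal-dual gaps, and Le, Mordukhovich and Théra [11, Lemma 4] retain it under strong monotonicity. The comparison with an exact step is taken from [3], and absorbing summable errors into a monotone quantity is familiar from Robbins and Siegmund [13]. Kohlenbach and Powell [10] derive rates for other iterations from a descent controlled by a modulus. The pigeonhole argument in Theorem 3.4 is that of Kohlenbach, Leuştean and Nicolae [7], and the product space construction is from [4]. We prove everything that we use, apart from the basic facts on resolvents recalled below.

Section 2 fixes the terminology, Section 3 treats the inexact Tseng algorithm, and Section 4 treats the primal-dual method. Sections 3.2 and 4.1 are not needed for the main theorem.

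## 2. Preliminaries

All Hilbert spaces are real, and set-valued operators are identified with their graphs. An operator $T$ is *monotone* if $\langle x-y,u-v\rangle\ge0$ for all $(x,u),(y,v)\in T$, and *maximally monotone* if it also has no proper monotone extension. Both properties are preserved under inversion and under adding a constant vector. For monotone $T$ and $\gamma>0$, the resolvent $J_{\gamma T}:=(\mathrm{Id}+\gamma T)^{-1}$ is single-valued and nonexpansive on its domain. By Minty's theorem, it is defined everywhere if and only if $T$ is maximally monotone (see [1]). The parallel sum of $B$ and $D$ is $B\Box D:=(B^{-1}+D^{-1})^{-1}$.

We write $[n;m]:=[n,m]\cap\mathbb N$, $\overline B_r(x)$ for a closed ball, and $f^{(j)}$ for the $j$-th iterate of $f$. For $g:\mathbb N\to\mathbb N$ we put
$$\widehat g(n):=n+g(n)+1,\qquad g^M(n):=\max\{g(i)\mid i\le n\}.$$

We use three kinds of moduli.

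- A *Cauchy modulus* for a series $\sum d_n$ with $d_n\ge 0$ is a map $\alpha:(0,\infty)\to\mathbb N$ with $\sum_{n\ge\alpha(\varepsilon)}d_n<\varepsilon$ for all $\varepsilon>0$.
- A *modulus of total boundedness* [5, 7] for a set $X$ is a map $\Gamma:(0,\infty)\to\mathbb N$ such that, for all $\varepsilon>0$ and all sequences $(w_n)\subseteq X$, there are $i<j\le\Gamma(\varepsilon)$ with $\|w_i-w_j\|<\varepsilon$. Every ball in a finite dimensional space has one.
- A *modulus of uniform monotonicity* [6, 16] for $T$ at $x$ on $\overline B_r(x)$ is a map $\Theta:(0,\infty)\to(0,\infty)$ such that $\langle y-x,u-v\rangle\ge\Theta(t)$ whenever $v\in Tx$, $u\in Ty$ and $0<t\le\|y-x\|\le r$.

## 3. The inexact Tseng algorithm with variable step sizes

Let $M$ be a maximally monotone operator on a Hilbert space $\mathcal K$, and let $Q:\mathcal K\to\mathcal K$ be monotone and $\frac1\beta$-Lipschitzian. Put $S:=M+Q$ and fix $\bar x$ with $0\in S\bar x$. Let $k>1$, $b\ge\max\{1,\beta\}$ and $(\gamma_n)\subseteq[\frac1k,(1-\frac1k)\beta]$. Given $x_0\in\mathcal K$ and error terms $a_n,b_n,c_n\in\mathcal K$, the algorithm of [3] is
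$$(*)\qquad\begin{cases}y_n:=x_n-\gamma_n(Qx_n+a_n),\\ p_n:=J_{\gamma_nM}y_n+b_n,\\ q_n:=p_n-\gamma_n(Qp_n+c_n),\\ x_{n+1}:=x_n-y_n+q_n.\end{cases}$$
We measure the error in step $n$ by $d_n:=3b\|a_n\|+2\|b_n\|+b\|c_n\|$.

The map $G_n:=\mathrm{Id}-\gamma_nQ$ is $2$-Lipschitzian. The error-free step from $x_n$ is
$$\tilde p_n:=J_{\gamma_nM}G_nx_n,\qquad u_n:=\gamma_n^{-1}(G_nx_n-G_n\tilde p_n),\qquad \tilde x_n:=x_n-\gamma_nu_n.$$
Since $G_nx_n-\tilde p_n\in\gamma_nM\tilde p_n$, we have $u_n\in S\tilde p_n$. As $S$ is monotone, both summands of
$$E_n:=\|x_n-\tilde p_n\|^2+2\langle\tilde p_n-\bar x,u_n\rangle$$
are nonnegative.

### 3.1. Two basic lemmas

**Lemma 3.1.** *For arbitrary error terms and all $n\in\mathbb N$:*

1. $\|p_n-\tilde p_n\|\le d_n$ *and* $\|x_{n+1}-\tilde x_n\|\le d_n$;
2. $\|\tilde p_n-\bar x\|\le2\|x_n-\bar x\|$;
3. $\|x_n-\bar x\|^2-\|\tilde x_n-\bar x\|^2\ge E_n/k$.

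*Proof.* (1) From $y_n=G_nx_n-\gamma_na_n$ we get $\|p_n-\tilde p_n\|\le b\|a_n\|+\|b_n\|$. Hence
$$x_{n+1}-\tilde x_n=G_np_n-G_n\tilde p_n+\gamma_n(a_n-c_n)$$
has norm at most $d_n$.

(2) The map $J_{\gamma_nM}G_n$ is $2$-Lipschitzian, and it fixes $\bar x$ because $-Q\bar x\in M\bar x$.

(3) Expanding both squares around $\tilde p_n$ gives
$$\|x_n-\bar x\|^2-\|\tilde x_n-\bar x\|^2=\|x_n-\tilde p_n\|^2-\|\tilde x_n-\tilde p_n\|^2+2\gamma_n\langle\tilde p_n-\bar x,u_n\rangle.$$
Here $\tilde x_n-\tilde p_n=\gamma_n(Qx_n-Q\tilde p_n)$, so $\|\tilde x_n-\tilde p_n\|^2\le(1-\frac1k)\|x_n-\tilde p_n\|^2$. Since $\gamma_n\ge\frac1k$, the claim follows. □

From now on, assume that $\sum d_n$ converges with Cauchy modulus $\alpha$. Put
$$s_n:=\sum_{j\ge n}d_j,\qquad V_n:=\|x_n-\bar x\|+s_n,$$
and fix $L\ge V_0$.

**Lemma 3.2.** *For all $n$ we have $V_n^2-V_{n+1}^2\ge E_n/k$. In particular, $(V_n)$ is nonincreasing and bounded by $L$, and for each $\delta>0$ at most $\lfloor kL^2/\delta\rfloor$ indices $n$ satisfy $E_n\ge\delta$.*

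*Proof.* Lemma 3.1 gives $V_{n+1}\le\|\tilde x_n-\bar x\|+s_n$ and $\|\tilde x_n-\bar x\|\le\|x_n-\bar x\|$. Therefore
$$V_n^2-V_{n+1}^2\ge(\|x_n-\bar x\|+s_n)^2-(\|\tilde x_n-\bar x\|+s_n)^2\ge\|x_n-\bar x\|^2-\|\tilde x_n-\bar x\|^2\ge E_n/k.$$
Summing over $n$ yields $\sum E_n\le kL^2$. □

By parts (1) and (2) of Lemma 3.1, it also follows that
$$\|\tilde p_n-\bar x\|,\ \|p_n-\bar x\|\le2V_n\le2L.\tag{3.1}$$

### 3.2. Metastability under total boundedness

Approximate zeros need no new estimate, since Lemma 3.1 already allows arbitrary errors.

**Lemma 3.3.** *Let $(y,u)\in S$. Then for all $n$:*
$$\|x_{n+1}-y\|\le\|x_n-y\|+d_n+2b\|u\|,\qquad\|p_n-y\|\le2\|x_n-y\|+d_n+2b\|u\|.$$

*Proof.* The operator $M':=M(\cdot)-u$ is maximally monotone, $y$ is a zero of $M'+Q$, and $J_{\gamma_nM'}y_n=J_{\gamma_nM}(y_n+\gamma_nu)$. So the same sequences satisfy $(*)$ for $M'$, once $b_n$ is changed by a vector of norm at most $b\|u\|$. This increases $d_n$ by at most $2b\|u\|$. Apply Lemma 3.1 to $M'$ and $y$. □

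**Theorem 3.4.** *Let $\Gamma$ be a modulus of total boundedness for $\overline B_L(\bar x)$. Given $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, put*
$$\eta:=\frac{\varepsilon}{24},\qquad\delta(n):=\frac{\eta}{1+4bk\,g^M(n)},\qquad F(n):=\alpha(\eta)+\left\lfloor\frac{kL^2}{\delta(n)^2}\right\rfloor.$$
*Then*
$$\exists n\le F^{(\Gamma(\eta))}(0)\ \forall i,j\in[n;n+g(n)]\ \left(\|x_i-x_j\|,\|x_i-p_i\|<\varepsilon\right).$$

*Proof.* As $F$ is nondecreasing, so is $N_h:=F^{(h)}(0)$. By Lemma 3.2 we can choose, for each $h\in\mathbb N$, an index $n_h\in[\alpha(\eta);N_{h+1}]$ with
$$\|x_{n_h}-\tilde p_{n_h}\|<\delta(N_h)\le\eta.$$
All $x_{n_h}$ lie in $\overline B_L(\bar x)$, so there are $h'<h\le\Gamma(\eta)$ with $\|x_{n_{h'}}-x_{n_h}\|<\eta$. Put $n:=n_{h'}$ and $(y,u):=(\tilde p_{n_h},u_{n_h})\in S$. Then $n\le N_h\le N_{\Gamma(\eta)}$, and $\|u\|\le2k\delta(N_h)$ by the definition of $u_{n_h}$. Hence
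$$\|x_n-y\|<2\eta,\qquad s_n<\eta,\qquad2b\,g(n)\|u\|<\eta.$$

Summing the first inequality of Lemma 3.3 gives $\|x_i-y\|<4\eta$ for all $i\in[n;n+g(n)]$. Thus $\|x_i-x_j\|<8\eta$ on that interval. If $g(n)\ge1$, the second inequality gives $\|p_i-y\|<10\eta$, and so $\|x_i-p_i\|<14\eta$. If $g(n)=0$, then $i=n$ and $\|x_n-p_n\|\le\|x_n-\tilde p_n\|+d_n<2\eta$. □

### 3.3. Rates under uniform monotonicity

To treat a single component and the whole sequence together, let $\Pi$ be an orthogonal projection of $\mathcal K$. Suppose that $\Theta:(0,\infty)\to(0,\infty)$ satisfies, for all $t>0$ and $(y,u)\in S$,
$$\|y-\bar x\|\le2L\ \text{ and }\ \|\Pi(y-\bar x)\|\ge t\quad\Longrightarrow\quad\langle y-\bar x,u\rangle\ge\Theta(t).\tag{U}$$
Put
$$\Phi_\Theta(t):=\left\lfloor\frac{kL^2}{\min\{t^2,2\Theta(t)\}}\right\rfloor.$$
Call an index $n$ *$t$-good* if $\|x_n-\tilde p_n\|<t$ and $\|\Pi(\tilde p_n-\bar x)\|<t$.

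**Lemma 3.5.** *Under* (U)*, at most $\Phi_\Theta(t)$ indices fail to be $t$-good.*

*Proof.* By (3.1), condition (U) applies to $(\tilde p_n,u_n)$. So $E_n\ge\min\{t^2,2\Theta(t)\}$ whenever $n$ is not $t$-good. Apply Lemma 3.2. □

**Theorem 3.6.** *Assume* (U)*. Then $\Pi x_n\to\Pi\bar x$ and $\Pi p_n\to\Pi\bar x$. Moreover, for all $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$:*
$$\exists n_0\le\widehat g^{(\Phi_\Theta(\varepsilon/6))}(\alpha(\varepsilon/3))\ \forall n\in[n_0;n_0+g(n_0)]\ \left(\|\Pi(x_n-\bar x)\|,\|\Pi(p_n-\bar x)\|<\varepsilon\right).$$

*Proof.* If $n\ge\alpha(\varepsilon/3)$ is $\varepsilon/6$-good, then $\|\Pi(x_n-\bar x)\|<\varepsilon/3$ and $\|\Pi(p_n-\bar x)\|<\varepsilon/6+d_n<\varepsilon$. By Lemma 3.5 this covers all large $n$, which proves convergence. The intervals $[N_j;N_j+g(N_j)]$ with $N_j:=\widehat g^{(j)}(\alpha(\varepsilon/3))$ and $0\le j\le\Phi_\Theta(\varepsilon/6)$ are pairwise disjoint, so one of them contains only $\varepsilon/6$-good indices. □

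For $\Pi=\mathrm{Id}$, a single good index suffices.

**Theorem 3.7.** *Assume* (U) *with $\Pi=\mathrm{Id}$. Then for all $\varepsilon>0$:*
$$\forall n\ge\alpha(\varepsilon/2)+\Phi_\Theta(\varepsilon/4)\ \left(\|x_n-\bar x\|<\varepsilon\ \text{ and }\ \|p_n-\bar x\|<2\varepsilon\right).$$

*Proof.* By Lemma 3.5, some $n_0\in[\alpha(\varepsilon/2);\alpha(\varepsilon/2)+\Phi_\Theta(\varepsilon/4)]$ is $\varepsilon/4$-good. For all $n\ge n_0$,
$$V_n\le V_{n_0}\le\|x_{n_0}-\tilde p_{n_0}\|+\|\tilde p_{n_0}-\bar x\|+s_{n_0}<\tfrac\varepsilon4+\tfrac\varepsilon4+\tfrac\varepsilon2=\varepsilon.$$
The bound for $p_n$ follows from (3.1). □

## 4. Application to the primal-dual method

Let $\mathcal H,\mathcal G_1,\dots,\mathcal G_m$ be Hilbert spaces and let $z\in\mathcal H$. Let $A$ be maximally monotone on $\mathcal H$, and let $C:\mathcal H\to\mathcal H$ be monotone and $\mu$-Lipschitzian. For each $i\in[1;m]$, let $r_i\in\mathcal G_i$, let $B_i$ be maximally monotone on $\mathcal G_i$, let $D_i$ be monotone with $D_i^{-1}:\mathcal G_i\to\mathcal G_i$ being $\nu_i$-Lipschitzian, and let $L_i:\mathcal H\to\mathcal G_i$ be nonzero, bounded and linear. The primal-dual problem of [4] asks for $(\bar x,\bar v_1,\dots,\bar v_m)$ with
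$$z-\sum_{i=1}^mL_i^*\bar v_i\in A\bar x+C\bar x,\qquad\bar v_i\in(B_i\Box D_i)(L_i\bar x-r_i)\quad(i\in[1;m]).\tag{PD}$$
From starting points $x_0,v_{1,0},\dots,v_{m,0}$, the method of [4] computes, with $i$ ranging over $[1;m]$,
$$(+)\qquad\begin{cases}
y_{1,n}:=x_n-\gamma_n\big(Cx_n+\sum_iL_i^*v_{i,n}+a_{1,n}\big),\\
p_{1,n}:=J_{\gamma_nA}(y_{1,n}+\gamma_nz)+b_{1,n},\\
y_{2,i,n}:=v_{i,n}+\gamma_n\big(L_ix_n-D_i^{-1}v_{i,n}+a_{2,i,n}\big),\\
p_{2,i,n}:=J_{\gamma_nB_i^{-1}}(y_{2,i,n}-\gamma_nr_i)+b_{2,i,n},\\
q_{2,i,n}:=p_{2,i,n}+\gamma_n\big(L_ip_{1,n}-D_i^{-1}p_{2,i,n}+c_{2,i,n}\big),\\
v_{i,n+1}:=v_{i,n}-y_{2,i,n}+q_{2,i,n},\\
q_{1,n}:=p_{1,n}-\gamma_n\big(Cp_{1,n}+\sum_iL_i^*p_{2,i,n}+c_{1,n}\big),\\
x_{n+1}:=x_n-y_{1,n}+q_{1,n}.
\end{cases}$$

We work in $\mathcal K:=\mathcal H\oplus\mathcal G_1\oplus\dots\oplus\mathcal G_m$, with orthogonal projections $\Pi_0,\dots,\Pi_m$ onto the summands. Put $\mathbf x_n:=(x_n,v_{1,n},\dots,v_{m,n})$ and $\mathbf p_n:=(p_{1,n},p_{2,1,n},\dots,p_{2,m,n})$, and define $\mathbf y_n,\mathbf q_n,\mathbf b_n$ in the same way as $\mathbf p_n$.

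The following assumptions are in force for the rest of the paper.

- The tuple $\bar{\mathbf x}=(\bar x,\bar v_1,\dots,\bar v_m)$ solves (PD), and $d\ge\|\mathbf x_0-\bar{\mathbf x}\|$.
- With $\beta':=\max\{\mu,\nu_1,\dots,\nu_m\}+(\sum_i\|L_i\|^2)^{1/2}$, we have $k>1$, $b\ge\max\{1,1/\beta'\}$ and $(\gamma_n)\subseteq[\frac1k,(1-\frac1k)/\beta']$.
- For each of the $3(m+1)$ error sequences, the series of norms has sum at most $R_0$ and Cauchy modulus $\alpha_0$.

We set
$$R:=(m+1)R_0,\qquad L:=d+(4b+2)R,\qquad\alpha(\varepsilon):=\alpha_0\!\left(\frac{\varepsilon}{6b(m+1)}\right),$$
and we write $T_0:=A+C$ and $T_i:=B_i^{-1}+D_i^{-1}$. As in [4], define
$$\begin{aligned}
M(x,v_1,\dots,v_m)&:=(Ax-z)\times(B_1^{-1}v_1+r_1)\times\dots\times(B_m^{-1}v_m+r_m),\\
W(x,v_1,\dots,v_m)&:=\Big(\sum_iL_i^*v_i,-L_1x,\dots,-L_mx\Big),\\
Q(x,v_1,\dots,v_m)&:=(Cx,D_1^{-1}v_1,\dots,D_m^{-1}v_m)+W(x,v_1,\dots,v_m).
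\end{aligned}$$
The zeros of $S=M+Q$ are precisely the solutions of (PD).

**Lemma 4.1.**

1. *The iteration $(+)$ is an instance of $(*)$ which satisfies the standing assumptions of Section 3, with $\beta=1/\beta'$, the zero $\bar{\mathbf x}$, and the above $L$ and $\alpha$.*
2. *Let $l\in[0;m]$. If $\Theta_l$ is a modulus of uniform monotonicity for $T_l$ at $\Pi_l\bar{\mathbf x}$ on the ball of radius $2L$, then* (U) *holds for $\Pi_l$ and $\Theta_l$.*

*Proof.* (1) The operator $M$ is monotone, and its resolvent is given by
$$J_{\gamma M}(x,v_1,\dots,v_m)=\big(J_{\gamma A}(x+\gamma z),J_{\gamma B_1^{-1}}(v_1-\gamma r_1),\dots,J_{\gamma B_m^{-1}}(v_m-\gamma r_m)\big).$$
This is defined everywhere, so $M$ is maximally monotone. The linear map $W$ satisfies $\langle\mathbf w,W\mathbf w\rangle=0$ for all $\mathbf w$, and $\|W\|^2\le\sum_i\|L_i\|^2$ by the Cauchy-Schwarz inequality. Hence $Q$ is monotone and $\beta'$-Lipschitzian.

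With $\mathbf a_n:=(a_{1,n},-a_{2,1,n},\dots,-a_{2,m,n})$ and $\mathbf c_n$ defined likewise, $(+)$ is $(*)$ written in coordinates. The norm of a tuple is at most the sum of the norms of its entries. Therefore $s_0\le(4b+2)R$ and $s_{\alpha(\varepsilon)}<(4b+2)\varepsilon/(6b)\le\varepsilon$.

(2) Up to a constant vector, $S$ equals $T_0\times\dots\times T_m+W$. So for $(\mathbf y,\mathbf u)\in S$ there are $w_j\in T_j\Pi_j\mathbf y$ and $\bar w_j\in T_j\Pi_j\bar{\mathbf x}$ with $\mathbf u=(w_j-\bar w_j)_j+W(\mathbf y-\bar{\mathbf x})$. It follows that
$$\langle\mathbf y-\bar{\mathbf x},\mathbf u\rangle=\sum_{j=0}^m\langle\Pi_j(\mathbf y-\bar{\mathbf x}),w_j-\bar w_j\rangle.$$
Every summand is nonnegative, and under the premise of (U) the $l$-th one is at least $\Theta_l(t)$. □

### 4.1. Metastability under total boundedness

**Theorem 4.2.** *Let $\Gamma$ be a modulus of total boundedness for $\overline B_L(\bar{\mathbf x})$. Let $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, and take $F$ as in Theorem 3.4. Then there is an $n\le F^{(\Gamma(\varepsilon/24))}(0)$ such that, for all $i,j\in[n;n+g(n)]$ and $l\in[1;m]$,*
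$$\|x_i-x_j\|,\ \|v_{l,i}-v_{l,j}\|,\ \|p_{1,i}-x_i\|,\ \|p_{2,l,i}-v_{l,i}\|<\varepsilon.$$

*Proof.* Apply Theorem 3.4, using Lemma 4.1(1), and pass to components. □

### 4.2. Rates under uniform monotonicity

**Theorem 4.3.** *Fix $l\in[0;m]$, and let $\Theta$ be a modulus of uniform monotonicity for $T_l$ at $\Pi_l\bar{\mathbf x}$ on the ball of radius $2L$. Then $\Pi_l\mathbf x_n$ and $\Pi_l\mathbf p_n$ converge to $\Pi_l\bar{\mathbf x}$, and for all $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$:*
$$\exists n_0\le\widehat g^{(\Phi_\Theta(\varepsilon/6))}(\alpha(\varepsilon/3))\ \forall n\in[n_0;n_0+g(n_0)]\ \left(\|\Pi_l(\mathbf x_n-\bar{\mathbf x})\|,\|\Pi_l(\mathbf p_n-\bar{\mathbf x})\|<\varepsilon\right).$$

*Proof.* Combine Lemma 4.1 with Theorem 3.6. □

We now come to the main theorem.

**Theorem 4.4.** *For every $l\in[0;m]$, let $\Theta_l$ be a modulus of uniform monotonicity for $T_l$ at $\Pi_l\bar{\mathbf x}$ on the ball of radius $2L$. Put $\Theta(t):=\min_l\Theta_l(t/\sqrt{m+1})$. Then for all $\varepsilon>0$, all $l\in[1;m]$ and all*
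$$n\ge\alpha(\varepsilon/2)+\left\lfloor\frac{kL^2}{\min\{\varepsilon^2/16,\ 2\Theta(\varepsilon/4)\}}\right\rfloor,$$
*we have*
$$\|x_n-\bar x\|,\ \|v_{l,n}-\bar v_l\|<\varepsilon\qquad\text{and}\qquad\|p_{1,n}-\bar x\|,\ \|p_{2,l,n}-\bar v_l\|<2\varepsilon.$$

*Proof.* A vector in $\mathcal K$ of norm at least $t$ has a component of norm at least $t/\sqrt{m+1}$. By Lemma 4.1(2), condition (U) therefore holds for $\mathrm{Id}$ and $\Theta$. Apply Theorem 3.7 and pass to components. □

### 4.3. Recovering the bounds of Kohlenbach and Pischke

It remains to check that these theorems contain those of [9] with the bounds stated there. These bounds use the same $L$ and $\alpha$, together with
$$K:=k^2\big(d^2+2L(4b+2)R+(4b+2)^2R^2\big),\qquad H:=2L+bN_0+(2+bk)M_0+3d,$$
where $M_0,N_0\ge0$ bound certain quantities from the first step. The moduli in [9] are given on balls of radius $H>0$. We only need that $K\ge k^2L^2$ and $H\ge2L$.

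We correct two evident misprints in [9]. The upper step size bound in Theorem 4.8 there is read as $(1-\frac1k)/\beta'$, as in the preceding theorems of that paper. The modulus for $T_l$ with $l\ge1$ is taken at $\bar v_l$ throughout.

**Corollary 4.5** ([9, Theorems 4.8, 4.7, 4.2 and 4.3]). *Let the moduli in Theorems 4.2–4.4 be given on the balls of radius $H$. In (1) and (2), with the respective $\Theta$, put*
$$\kappa(t):=\left\lceil\frac{K(2k-1)^2}{\min\{t,\Theta(t)/H\}^2}\right\rceil.$$

1. *In Theorem 4.4, $\rho(\varepsilon):=\alpha(\varepsilon/2)+\kappa(\varepsilon/4)$ is a rate of convergence for $(x_n)$ and all $(v_{l,n})$. Any $\rho'$ with $\rho'(\varepsilon)\ge\rho(\varepsilon/(3\sqrt2k))$ is a rate of convergence for $(p_{1,n})$ and all $(p_{2,l,n})$.*
2. *Theorem 4.3 holds with the bound $\widehat g^{(\kappa(\varepsilon/6))}(\alpha(\varepsilon/3))$.*
3. *Theorem 4.2 holds with the bound $\Delta(\varepsilon,g):=F_*^{(\Gamma(\eta)+1)}(0)$, where $\eta:=\varepsilon/24$ and, reading $\eta^2/0$ as $\infty$,*
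$$F_*(n):=\alpha(\eta)+\left\lceil\frac{K(2k-1)^2}{\chi(n)^2}\right\rceil,\qquad\chi(n):=\min\left\{\frac\eta4,\frac{\eta^2}{16\,g^M(n)^2\,bH}\right\}.$$
*It also holds with any bound that is at least $\Delta(\varepsilon,\mathrm{id}+g)$.*

The functions $\rho'$ in [9, Theorem 4.8] and $\widehat\Delta$ in [9, Theorem 4.3] are defined as maxima which include $\rho(\varepsilon/(3\sqrt2k))$ and $\Delta(\varepsilon,\mathrm{id}+g)$ respectively, so both are covered.

*Proof.* Since $H\ge2L$, the given moduli are also moduli on our smaller balls. If $\varepsilon>3L$, all the required inequalities hold at every index, by Lemma 3.2 and (3.1). So let $\varepsilon\le3L$. Then $\varepsilon/4\le H$.

For $t\le H$ we have
$$\min\{t,\Theta(t)/H\}^2\le\min\{t^2,t\Theta(t)/H\}\le\min\{t^2,2\Theta(t)\},$$
and hence $\Phi_\Theta(t)\le\kappa(t)$. This gives (2) and the claim on $\rho$. The claim on $\rho'$ follows from Theorem 4.4 applied to $\varepsilon/(3\sqrt2k)$, because $2\varepsilon/(3\sqrt2k)<\varepsilon$.

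For (3), we first note that $k\delta(n)\ge\chi(n)$. This is clear if $g^M(n)=0$. Otherwise $k\delta(n)\ge\eta/(5b\,g^M(n))\ge\chi(n)$, as $\eta\le H$. Since $k^3L^2\le K(2k-1)^2$, we get $F\le F_*$. Both maps are nondecreasing, so $F^{(\Gamma(\eta))}(0)\le\Delta(\varepsilon,g)$. The last claim follows by applying this to $\mathrm{id}+g$ in place of $g$. □

**Remark 4.6.** The new rate can be considerably smaller. For $\Theta(t)=ct^2$, the term added to $\alpha(\varepsilon/2)$ is of order $\varepsilon^{-2}$ in Theorem 4.4, whereas $\kappa(\varepsilon/4)$ is of order $\varepsilon^{-4}$. We do not claim that it is optimal.
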